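# Hypergradient descent globally optimizes many Lasso hyperparameters

Claude

*Autonomous unpublished manuscript*

## Abstract

Implicit differentiation gives the gradient of a validation loss with respect to many Lasso regularization parameters at a small cost. That loss is non-convex and non-smooth, however, so descent could stop at a poor point. We show that this does not happen for Gaussian designs. Consider a weighted Lasso with $r$ groups of features and one hyperparameter per group, $n$ training and $n$ validation samples, $p=O(n)$ features and an arbitrary bounded signal. On any sufficiently large fixed search box, and for $r$ up to order $n/\log n$, *every* stationary point of the held-out loss has test risk within $O(r\log n/n)$ of the best weights. Projected hypergradient descent reaches this accuracy from *any* initialization in $O(\log n)$ steps, whatever the value of $r$. A minimax lower bound matches the rate up to the logarithm. The proof rests on a bound on the exact density of the Lasso and on a hidden strong convexity of the soft-thresholding risk.

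## 1 Introduction

Giving separate regularization parameters to separate groups of features can improve the Lasso, but it rules out grid-search: two values for each of $r$ parameters already cost $2^r$ fits. Bertrand et al. (2020) proposed to run gradient descent on the hyperparameters instead. They showed how sparsity makes the required *hypergradient* cheap to compute.

They also pointed out what their analysis leaves open. The outer objective is not convex, so the result may depend on the initialization and may be a bad local minimum. Later work has clarified when hypergradients are computed correctly. It has not shown that following them solves the tuning problem when there are many hyperparameters, which is the case they were designed for.

There are two obstacles. First, the hypergradient jumps whenever the support changes, and supports can be exponentially numerous. Uniform convergence of the loss says nothing about the slopes of these pieces. Second, the large-sample limit of the loss is itself non-convex, and it couples all the hyperparameters.

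This article overcomes both obstacles for Gaussian designs. The contributions are the following.

- We prove that **every stationary point** of the held-out loss is globally optimal up to $O(r\log n/n)$, for both the held-out loss and the test risk. Hypergradient descent converges linearly to this accuracy, at a rate that **does not depend on $r$** (Theorem 1).
- We prove a minimax lower bound of order $r/n$ (Theorem 2). Up to a logarithm, descent therefore tunes as many hyperparameters as any procedure can.
- We show that hypergradients are within $O(\sqrt{r\log n/n})$ of a deterministic gradient field, uniformly over the search box and including at kinks (Proposition 3). The main tool (Lemma A.2) bounds the law of the Lasso by a polynomial multiple of a mixture of product laws, so it applies to discontinuous statistics.

**Notation.** The soft-thresholding operator is $\mathrm{ST}(x,\alpha)=\operatorname{sign}(x)(|x|-\alpha)_+$. The variable $Z$ is standard normal, with density $\varphi$ and distribution function $\Phi$. The entrywise product is $\odot$.

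The features are partitioned into non-empty groups $\mathcal G_1,\dots,\mathcal G_r$ of arbitrary sizes. A vector $v\in\mathbb R^r$ is identified with the vector of $\mathbb R^p$ equal to $v_g$ on $\mathcal G_g$. We set $\pi_g=|\mathcal G_g|/n$ and $(u,v)_\pi=\sum_g\pi_gu_gv_g$. Gradients in $\mathbb R^r$ are taken for this inner product, so the $g$-th partial derivative is divided by $\pi_g$. For groups of equal size this only rescales the step.

Positive constants may change from line to line. With $B,\sigma,\ell$ defined below, $c_0,C_0$ depend only on $(B,\sigma)$, and $c,C$ depend only on $(B,\sigma,\ell)$.

## 2 Background

### 2.1 Problem setting

The following model is assumed throughout.

**Assumption.** The training data are $y=X\beta^*+\zeta$. The matrix $X\in\mathbb R^{n\times p}$ has i.i.d. $\mathcal N(0,1/n)$ entries, and $\zeta\sim\mathcal N(0,\sigma^2\mathrm{Id})$ is independent of $X$, with $\sigma>0$. The validation data $(X^{\rm val},y^{\rm val})$ are $m$ further independent rows with the same law. Finally, $n\ge2$, $p\le Bn$ and $\|\beta^*\|_\infty\le B$.

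The signal is deterministic. It need not be sparse, and some groups may carry no signal. With weights $w=e^\lambda$, the weighted Lasso is

$$\hat\beta^{(\lambda)}\in\operatorname*{argmin}_{\beta\in\mathbb R^p}\ \tfrac12\|y-X\beta\|^2+\sum_{g=1}^re^{\lambda_g}\|\beta_{\mathcal G_g}\|_1,\qquad\lambda\in\Lambda=[-\ell,\ell]^r .$$

Its held-out loss and its test risk are

$$\mathcal L(\lambda)=\tfrac1m\|y^{\rm val}-X^{\rm val}\hat\beta^{(\lambda)}\|^2,\qquad R(\lambda)=\sigma^2+\tfrac1n\|\hat\beta^{(\lambda)}-\beta^*\|^2 .$$

Errors will be measured by

$$\delta=\sqrt{\frac{r\log n}{\min(n,m)}} .$$

### 2.2 Implicit differentiation

Let $s\in\{-1,0,1\}^p$ have support $S$, with $|S|\le n$. Almost surely $H=X_S^\top X_S$ is invertible. Define the *candidate* $\beta^s$ and its correlations $\xi^s$ by

$$\beta^s_S=H^{-1}(X_S^\top y-w_S\odot s_S),\qquad\beta^s_{S^c}=0,\qquad\xi^s=X^\top(y-X\beta^s).$$

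We call $s$ *valid* at $\lambda$ if $s_j\beta^s_j\ge0$ on $S$ and $|\xi^s_j|\le w_j$ outside $S$. The candidate is then a Lasso solution. A valid pattern always exists, because some solution has linearly independent active columns.

Differentiating the candidate gives the Jacobian of Bertrand et al. (2020, Proposition 1):

$$(\mathcal Jv)_S=-H^{-1}(v\odot\xi^s)_S,\qquad(\mathcal Jv)_{S^c}=0.\tag{1}$$

Write $\nabla^s\mathcal L$ and $\nabla^sR$ for the gradients obtained from (1) by the chain rule. Let $\partial\mathcal L(\lambda)$ be the convex hull of the vectors $\nabla^s\mathcal L(\lambda)$ over valid $s$. When the Lasso solution is unique, $\mathcal L$ is a continuous selection of smooth functions, and this set contains its Clarke subdifferential.

For $\gamma\in\mathbb R^r$, let $\operatorname{crit}(\lambda,\gamma)$ be the $\|\cdot\|_\pi$-distance from $-\gamma$ to the normal cone of $\Lambda$ at $\lambda$. It equals $\|\gamma\|_\pi$ in the interior of the box. A point is *stationary* if $\operatorname{crit}(\lambda,\gamma)=0$ for some $\gamma\in\partial\mathcal L(\lambda)$. This covers every local minimizer, including those at kinks or on the boundary.

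### 2.3 Guarantees for the outer problem

Bertrand et al. (2022) and Bolte et al. (2021, 2022) justify non-smooth implicit and iterative differentiation. These results concern derivatives and stationarity. Feng and Simon (2019) show that tuning $r$ hyperparameters costs about $r/n$ in risk, but their analysis is for a global minimizer of the validation loss. For worst-case data, finding one is NP-hard even with a single Lasso parameter (Sharma, 2026).

The positive landscape results closest to ours treat one hyperparameter. Mousavi et al. (2018) prove that the asymptotic Lasso risk is quasi-convex, and identity (6) below strengthens their analysis of soft-thresholding. Stephenson et al. (2021) give conditions for quasi-convexity of ridge cross-validation, along with counterexamples.

The asymptotic risk is due to Bayati and Montanari (2012). Miolane and Montanari (2021) and Celentano et al. (2023) give finite-sample versions by Gaussian comparison. We need to control derivatives, and we use an exact density instead. For a fixed design, the joint density of the Lasso and its subgradient appears in Zhou (2014). Asgari et al. (2025) and Montanari and Saeed (2026) apply the related Kac–Rice method to smooth empirical risks, at the exponential scale.

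## 3 Hypergradients for Gaussian designs

### 3.1 A deterministic landscape

For $\alpha>0$ and $\mu\in\mathbb R$, define

$$f(\alpha,\mu)=\mathbb E\big(\mathrm{ST}(\mu+Z,\alpha)-\mu\big)^2,\quad t(\alpha,\mu)=\mathbb P(|\mu+Z|>\alpha),\quad h(\alpha,\mu)=\varphi(\alpha-\mu)+\varphi(\alpha+\mu).$$

Given $\tau,\rho>0$, put $\kappa=\rho/\tau$, $\alpha_j=w_j/\rho$ and $\mu_j=\beta^*_j/\tau$. Brackets $\langle\cdot\rangle$ denote $\frac1n\sum_{j\le p}$, with $f,t,h$ evaluated at $(\alpha_j,\mu_j)$. The *state equations* are

$$E_1:=\sigma^2/\tau^2+\langle f\rangle-1=0,\qquad E_2:=\kappa+\langle t\rangle-1=0.\tag{2}$$

We also set

$$A=\langle f-\mu^2(1-t)\rangle,\qquad J_v=\langle v\alpha(h-\alpha t)\rangle,\qquad V_v=\langle v\alpha^2t\rangle,$$

and write $J,V$ when $v$ is the vector of ones.

**Proposition 1.** *For each $\lambda\in\Lambda$, the system (2) has a unique solution, and $c\le\tau,\rho,\kappa\le C$. The function $\bar R(\lambda)=\tau^2$ has a $C$-Lipschitz gradient on $\Lambda$, given by*

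$$(\nabla\bar R,v)_\pi=\Gamma\,(\nu V_v-J_v),\qquad\nu=\frac J{\kappa+V},\qquad\Gamma=\frac{2\tau^2}{1-A+\nu J}\in[c,C].\tag{3}$$

*Moreover, a pair $(\tau,\rho)$ in a fixed compact subset of $(0,\infty)^2$ is within $C(|E_1|+|E_2|)$ of the solution, where $C$ also depends on that subset.*

The proof is in Appendix A.1. The next result, proved in Appendix A.2, shows that $\bar R$ has only one stationary point.

**Proposition 2.** *There is $\ell_0=\ell_0(B,\sigma)$ with the following property. For $\ell\ge\ell_0$, the function $\bar R$ has a unique minimizer $\lambda^*$ on $\Lambda$, and every $\lambda\in\Lambda$ satisfies*

$$\|\lambda-\lambda^*\|_\pi^2+\bar R(\lambda)-\bar R(\lambda^*)\le C\operatorname{crit}\big(\lambda,\nabla\bar R(\lambda)\big)^2 .$$

The underlying reason is that $f(\alpha,\mu)$ is a strongly convex function of $\Phi(\alpha)$, for every $\mu$. The remaining work is to handle the coupling through $(\tau,\rho)$, which also moves the constraints on $\alpha$.

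### 3.2 Link with implicit differentiation

**Proposition 3.** *If $\delta\le c$, the following holds with probability at least $1-n^{-10}$. For every $\lambda\in\Lambda$ the Lasso solution is unique. For every pattern $s$ valid at $\lambda$, we have $c\,\mathrm{Id}\preceq X_S^\top X_S\preceq C\,\mathrm{Id}$ and*

$$|R(\lambda)-\bar R(\lambda)|+\|\nabla^sR(\lambda)-\nabla\bar R(\lambda)\|_\pi+\|\nabla^s\mathcal L(\lambda)-\nabla\bar R(\lambda)\|_\pi\le C\delta .$$

The proof is in Appendix A.3.

## 4 Application to held-out loss

Projected hypergradient descent is the iteration

$$\lambda^{(k+1)}=\Pi_\Lambda\big(\lambda^{(k)}-\eta\gamma^{(k)}\big),\tag{4}$$

where $\Pi_\Lambda$ clips each coordinate. The vector $\gamma^{(k)}$ may be any point within $\|\cdot\|_\pi$-distance $\delta$ of $\partial\mathcal L(\lambda^{(k)})$. Thus the Jacobian can be computed approximately, for instance by the implicit forward method of Bertrand et al. (2020).

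**Theorem 1 (Global optimality).** *Let $\ell\ge\ell_0$ and $\delta\le c$. With probability at least $1-n^{-10}$, both statements below hold for each $F\in\{\mathcal L,R,\bar R\}$.*

*(a) For all $\lambda\in\Lambda$ and $\gamma\in\partial\mathcal L(\lambda)$,*

$$F(\lambda)-\min_\Lambda F\le C\Big(\operatorname{crit}(\lambda,\gamma)^2+\frac{r\log n}{\min(n,m)}\Big).$$

*(b) For every step size $0<\eta\le c$, every $\lambda^{(0)}\in\Lambda$ and every $k$, the iterates (4) satisfy*

$$F(\lambda^{(k)})-\min_\Lambda F\le C\Big(e^{-c\eta k}+\frac{r\log n}{\min(n,m)}\Big).$$

For $F=R$, the benchmark is an oracle that knows $\beta^*$ and picks the best weights in $\Lambda$ for the observed training set. The next theorem shows that the rate is optimal up to the logarithm when $m\asymp n$. It is stated for the deterministic risk $\bar R$.

**Theorem 2 (Lower bound).** *Let $\ell\ge\ell_0$. Suppose that the groups have equal sizes and that $r$ exceeds an absolute constant. Every measurable function $\hat\lambda\in\Lambda$ of the training and validation data satisfies*

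$$\sup_{\|\beta^*\|_\infty\le B}\mathbb E\Big[\bar R(\hat\lambda)-\min_\Lambda\bar R\Big]\ge\frac{c\,r}{n+m}.$$

The proofs are in Appendices A.4 and A.5.

**Remark.** *Number of hyperparameters.* Take $m\asymp n$. The excess risk of descent vanishes if $r=o(n/\log n)$. By Theorem 2, no method has a uniformly vanishing excess when $r\asymp n$. In particular, Theorem 1 cannot extend to one weight per feature when $p\asymp n$.

**Remark.** *The search box.* Some upper bound on the weights is necessary. Once all weights exceed $\|X^\top y\|_\infty$, the solution and the hypergradient are both zero.

## Conclusion

For Gaussian designs, gradient-based tuning of the weighted Lasso is globally convergent and statistically near-optimal. It needs a logarithmic number of Lasso fits for a nearly linear number of hyperparameters, and no special initialization. The analysis uses independent Gaussian features and $p=O(n)$. Correlated designs, the SURE criterion and the removal of the factor $\log n$ are not settled here.

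## A Proofs

### A.1 Proof of Proposition 1

Define

$$K(\alpha,\mu)=\int_0^{|\mu|}xe^{-x^2/2}\cosh(\alpha x)\,dx,\qquad U(\alpha)=\int_0^\infty xe^{-\alpha x-x^2/2}\,dx .$$

The function $K$ is non-decreasing in $\alpha$, and $-U'(\alpha)\ge c_0(1+\alpha)^{-3}$.

**Lemma A.1.** *We have*

$$\partial_\alpha t=-h,\qquad\partial_\alpha f=2(\alpha t-h),\qquad\partial_\mu f=2\mu(1-t),\tag{5}$$

$$\alpha t-h=2\varphi(\alpha)(K-U),\tag{6}$$

$$0\le f-t+\alpha(h-\alpha t)\le\mu^2.\tag{7}$$

*Proof.* Let $z=\mu+Z$, $s=\operatorname{sign}\mathrm{ST}(z,\alpha)$ and $q=\mathrm{ST}(z,\alpha)-\mu$. Then $q=Z-\alpha s$ if $s\ne0$, and $q=-\mu$ otherwise. Hence $\mathbb E[sq]=h-\alpha t$, and differentiation gives (5).

Identity (6) holds at $\mu=0$, since $\varphi(\alpha)U(\alpha)=\int_\alpha^\infty(x-\alpha)\varphi(x)\,dx$. Both of its sides have $\mu$-derivative $\mu h$, because $h=2\varphi(\alpha)e^{-\mu^2/2}\cosh(\alpha\mu)$.

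Finally, $q=Z-(z-\mathrm{ST}(z,\alpha))$, and Stein's identity gives $\mathbb E[Zq]=t$. Therefore

$$f=t-\alpha(h-\alpha t)+\mu\,\mathbb E[z;|z|\le\alpha].$$

The numbers $\mu\mathbb E[z;|z|\le\alpha]$ and $\mu\mathbb E[z;|z|>\alpha]$ are non-negative and sum to $\mu^2$. This proves (7). ∎

**A priori bounds.** A solution of (2) has $\tau\ge\sigma$ and $\kappa\le1$. Thus $|\mu_j|\le B/\sigma$, which gives

$$h\le2\varphi(\alpha)e^{B\alpha/\sigma},\qquad K\le\mu^2e^{B\alpha/\sigma},\qquad\alpha^2t\le C_0,\qquad V\le C_0.\tag{8}$$

Summing (7) and using (2) yields $\sigma^2/\tau^2\le\kappa+J\le C_0/\tau^2$. By (6) and (8), $J\ge2\langle\alpha\varphi(\alpha)U(\alpha)\rangle-C_0/\tau^2$. Hence

$$\kappa+J\ge\sigma^2/\tau^2,\qquad\kappa+\langle\alpha\varphi(\alpha)U(\alpha)\rangle\le C_0/\tau^2.\tag{9}$$

In particular $\rho=\kappa\tau\le C_0$. We claim that, for any $a>0$,

$$\sum_{g:\,\alpha_g<a}\pi_g\le\tfrac18\quad\Longrightarrow\quad\tau\text{ is bounded in terms of }(a,B,\sigma).\tag{10}$$

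If $\kappa\ge1/2$, this follows from (9). Otherwise $\langle t\rangle\ge1/2$. Since $V\le C_0$, groups with $\alpha_g$ above a large enough $C_0$ contribute at most $1/4$ to $\langle t\rangle$. Groups with $a\le\alpha_g\le C_0$ therefore have total mass at least $1/8$, and (9) again bounds $\tau$.

On $\Lambda$, all thresholds satisfy $\alpha_g\ge e^{-\ell}/C_0$, so $\tau\le C$. Then $1-\kappa=\langle t\rangle\le C\kappa^2$ by (8), so $\kappa\ge c$.

**Uniqueness, stability and existence.** We use the weighted version of the potential of Miolane and Montanari (2021):

$$\Psi(\tau,\rho)=\frac{\rho\tau}2+\frac{\rho\sigma^2}{2\tau}-\frac{\rho^2}2+\frac1n\sum_j\mathbb E\min_x\Big\{\frac{\rho(x-\beta_j^*)^2}{2\tau}-\rho Z(x-\beta_j^*)+w_j|x|\Big\}.$$

The last term is concave in $\rho$. It is convex in $\tau$, as a partial minimum of a jointly convex function. On compact rectangles, $\Psi$ is thus uniformly strongly convex in $\tau$ and strongly concave in $\rho$. Its derivatives are

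$$\partial_\tau\Psi=-\rho E_1/2,\qquad\partial_\rho\Psi=\tau(E_1/2-E_2).$$

Strong monotonicity of $(\partial_\tau\Psi,-\partial_\rho\Psi)$ gives uniqueness, the stability claim, and an invertible Jacobian at a solution.

For existence, multiply all brackets by $\theta\in[0,1]$. The preceding arguments hold uniformly in $\theta$. The set of $\theta$ admitting a solution is open by the implicit function theorem, and closed by the a priori bounds. It contains $0$, where $\tau=\rho=\sigma$, so it contains $1$.

**Gradient.** Differentiate in a direction $v$, and put $T=\dot\tau/\tau$ and $P=\dot\rho/\rho$. Let $q_j=\mathrm{ST}(\beta_j^*+\tau Z,\tau\alpha_j)-\beta_j^*$, and let $s_j$ be the sign of the thresholded value. Equations (2) read

$$\tau^2=\sigma^2+\langle\mathbb Eq^2\rangle,\qquad\tau-\rho=\langle\mathbb E[Zq]\rangle.$$

If $s_j=0$, then $\dot q_j=0$. Otherwise $Z=q_j/\tau+\alpha_js_j$ and $\dot q_j=Tq_j-\tau\alpha_js_j(v_j-P)$. The differentiated equations are therefore

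$$(1-A)T=PJ-J_v,\qquad(\kappa+V)P=V_v-TJ.$$

Solving for $2\tau^2T$ gives (3). The bounds on $\Gamma$ follow from $1-A\ge\sigma^2/\tau^2$ and $0\le\nu J\le C$.

These equations also give $|T|+|P|\le C\|v\|_\pi$. Hence $\tau,\rho,\nu,\Gamma$ are Lipschitz in $\lambda$. Let $t_g,h_g$ be the averages of $t,h$ over $\mathcal G_g$. Then (3) says that

$$\nabla\bar R=\Gamma G,\qquad G_g=\alpha_g\big((1+\nu)\alpha_gt_g-h_g\big).\tag{11}$$

Each $G_g$ is a uniformly Lipschitz function of $(\lambda_g,\tau,\rho,\nu)$. Thus $\nabla\bar R$ is Lipschitz. ∎

### A.2 Proof of Proposition 2

The definition of $\nu$ and (11) give

$$\nu>-1,\qquad\sum_g\pi_gG_g=\nu V-J=-\nu\kappa.\tag{12}$$

Write $G=N+G^\circ$ as follows. Set $N_g=G_g$ if either $\lambda_g=\ell$ and $G_g<0$, or $\lambda_g=-\ell$ and $G_g>0$. Set $N_g=0$ otherwise. Then $\varepsilon:=\|G^\circ\|_\pi$ equals $\operatorname{crit}(\lambda,\nabla\bar R(\lambda))/\Gamma$.

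The left side of the desired inequality is at most $C$. We may therefore assume that $\varepsilon$ is smaller than any given constant depending on $(B,\sigma,\ell)$.

**Step 1: bounds that do not depend on $\ell$.** If $\lambda_g=\ell$, then $\alpha_g=e^\ell/\rho\ge c_0e^\ell$. By (8),

$$-G_g\le\alpha_gh_g\le C_0\alpha_g^{-2}e^{-\alpha_g^2/4}.$$

By (9), $\alpha_g^{-2}\le\rho^2=\kappa\cdot\kappa\tau^2\le C_0\kappa$. Inserting these bounds in (12) and taking $\varepsilon$ small gives

$$\nu\le\nu_0:=C_0\exp(-c_0e^{2\ell}).\tag{13}$$

Take $\ell_0$ large enough that $\nu_0\le1$ and $c_0e^\ell>1$.

Since $h\ge c_0$ for $\alpha\le1$, there is $a_0=a_0(B,\sigma)\in(0,1)$ such that $\alpha_g\le a_0$ implies $G_g\le-c_0\alpha_g$. Such a group is not at the upper bound. It therefore has $N_g=0$ and $|G^\circ_g|\ge c$. The total mass of these groups is at most $C\varepsilon^2\le1/8$, so (10) gives $\tau\le C_0$.

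Next, $J=\nu(\kappa+V)\le C_0\nu_0$. For large $\ell_0$, (9) now gives $\kappa\ge c_0$, and hence $c_0\le\rho\le C_0$. Increasing $\ell_0$ again, every group with $\lambda_g=-\ell$ has $\alpha_g\le a_0$. It follows that $N\le0$ and that $N$ is supported on groups with $\lambda_g=\ell$. By (12), $\nu\ge-C_0\varepsilon$.

**Step 2: comparison with a minimizer.** Let $\lambda^*$ be any minimizer, with associated $(\alpha^*,\tau^*,\rho^*)$. Step 1 applies to it, and $\tau^*\le\tau$. Put $P=\log(\rho^*/\rho)$, so that $|P|\le C_0$.

Keep $\nu$ fixed at its value for $\lambda$. Regard $E=(1+\nu)E_1-2\nu E_2$ as a function of independent variables $(\alpha,\tau,\rho)$. It vanishes at both states. We move from one state to the other, one variable at a time.

The function $f$ increases with $|\mu|$, we have $|\partial_\mu t|\le1$, and $|\nu|$ is small. Hence

$$E(\alpha^*,\tau^*,\rho^*)-E(\alpha^*,\tau,\rho^*)\ge c_0(\tau-\tau^*).\tag{14}$$

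The change in $\rho$ is explicit:

$$E(\alpha^*,\tau,\rho^*)-E(\alpha^*,\tau,\rho)=-2\nu\kappa(e^P-1).\tag{15}$$

For the change in $\alpha$, all group averages are taken at $\mu=\beta^*/\tau$. By (5) and (6),

$$E(\alpha^*,\tau,\rho)-E(\alpha,\tau,\rho)=\sum_g\pi_g\int_{\alpha_g}^{\alpha_g^*}4\varphi D_g,\qquad D_g=(1+\nu)(K_g-U)+\nu\frac{h_g}{2\varphi}.$$

Both $K_g$ and $h_g/\varphi$ are non-decreasing, and $\nu\ge-C_0\varepsilon$. For small $\varepsilon$, we thus have $D_g'\ge-U'/2$ on $[0,C_0e^\ell]$, an interval containing all the thresholds. Also $4\varphi(\alpha_g)D_g(\alpha_g)=2G_g/\alpha_g$. Therefore

$$E(\alpha^*,\tau,\rho)-E(\alpha,\tau,\rho)\ge2(G,\psi)_\pi+\sum_g\pi_gI_g,\tag{16}$$

where

$$\psi_g=\frac{\Phi(\alpha_g^*)-\Phi(\alpha_g)}{\alpha_g\varphi(\alpha_g)},\qquad I_g=2\int_{\alpha_g}^{\alpha_g^*}\varphi(x)\big(U(\alpha_g)-U(x)\big)\,dx\ge c(\alpha_g^*-\alpha_g)^2 .$$

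Suppose that $N_g<0$. Then $\alpha_g^*\le\alpha_ge^{-P}$, and both $\alpha_g$ and $\alpha_ge^{-P}$ exceed $1$. The map $x\mapsto\Phi(e^x)$ is increasing and concave on $[0,\infty)$, so $\psi_g\le-P$. With (12), this yields

$$(N,\psi)_\pi\ge-P\sum_g\pi_gN_g\ge\nu\kappa P-C_0\varepsilon|P|.$$

Let $Y=\tau-\tau^*+\sum_g\pi_gI_g$. The left sides of (14)–(16) sum to zero, so

$$c_0Y\le2\nu\kappa(e^P-1-P)+C\varepsilon\big(|P|+\|\psi\|_\pi\big).\tag{17}$$

**Step 3: absorbing the coupling.** By (8), on $[0,C_0e^\ell]$ we have both $h_g\le C_0|U'|$ and $h_g\le2\exp(C_0e^\ell)\varphi$. Hence

$$\big(t_g(\alpha_g^*)-t_g(\alpha_g)\big)^2=2\int_{\alpha_g}^{\alpha_g^*}h_g(x)\int_{\alpha_g}^xh_g(x')\,dx'\,dx\le C_0\exp(C_0e^\ell)\,I_g .$$

The relation $\rho=\tau(1-\langle t\rangle)$ holds at both states. It follows that $P^2\le C_0\exp(C_0e^\ell)\,Y$.

The first term on the right of (17) is at most $C_0\nu_0P^2$. By (13), it is at most half the left side once $\ell_0$ is large. Since $|P|+\|\psi\|_\pi\le C\sqrt Y$, we obtain $Y\le C\varepsilon^2$.

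Finally, $\lambda^*-\lambda=\log(\alpha^*/\alpha)+P$ has norm at most $C\sqrt Y$, and $\bar R(\lambda)-\bar R(\lambda^*)\le CY$. This proves the inequality. Applying it to a second minimizer gives uniqueness. ∎

### A.3 Proof of Proposition 3

Note that $\delta\le c$ forces $n$ to be large. We count the patterns that are *almost* valid at a fixed $\lambda$. This will control the valid patterns at nearby points without any continuity of the hypergradient.

Fix $\lambda\in\Lambda$ and a constant $C_1$, to be chosen in Step 1 below. For a candidate $(\beta,\xi)=(\beta^s,\xi^s)$, put

$$q=\beta-\beta^*,\qquad\rho=\frac{\|y-X\beta\|}{\sqrt n},\qquad\hat\tau^2=\sigma^2+\frac{\|q\|^2}n,\qquad\hat\kappa=1-\frac{|S|}n.$$

Let $\tau$ be $\hat\tau$ rounded up to the grid $\{\sigma e^{i/n}:i\ge0\}$. Set

$$\kappa=\rho/\tau,\qquad z=\beta+\xi/\kappa,\qquad a=\frac{q_S}{\sqrt n\,\hat\tau},\qquad b=\frac{\xi_S}{\sqrt n\,\rho},\qquad\Sigma=\mathrm{Id}-aa^\top.$$

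In this subsection, $(\tau,\rho,\kappa)$ denote these empirical values. Call $s$ *admissible* if its validity inequalities hold up to an additive error $n^{-2}$, and

$$\hat\tau\le C_1,\qquad1/n\le\rho\le C_1,\qquad\|\xi\|\le C_1\sqrt n\,\rho.$$

For fixed $(\tau,\rho)$, define a measure $\mathbb M_{\tau,\rho}$ on pairs $(s,z)$. Draw $z\sim\mathcal N(\beta^*,\tau^2\mathrm{Id})$, and count once every $s$ such that

$$s_jz_j\ge w_j/\kappa-n^{-2}\ \text{ if }s_j\ne0,\qquad\kappa|z_j|\le w_j+n^{-2}\ \text{ if }s_j=0.$$

This is a product measure. Its $j$-th factor is the law of $(\operatorname{sign}\mathrm{ST}(z_j,w_j/\kappa),z_j)$, plus extra mass at most $C/n$ near the thresholds. Its total mass is thus between $1$ and $C$. The vectors $\beta,\xi$ are recovered from $(s,z)$ through $z=\beta+\xi/\kappa$, $\beta_{S^c}=0$ and $\xi_S=w_S\odot s_S$.

Finally, let $Q$ be the law of $bb^\top+W$, where $W$ is Wishart with $n-1$ degrees of freedom and scale $\Sigma/n$.

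**Lemma A.2 (Transfer to a product measure).** *Let $\mathcal A$ be a measurable set of quadruples $(s,z,\tau,\rho)$ with $|S|\le n$. Let $\mathcal H$ be a measurable condition on $H$, which may depend on the quadruple. Suppose that $Q(\mathcal H)\le\theta$ at every admissible point of $\mathcal A$. Then*

$$\mathbb E\,\#\{s\text{ admissible}:\mathcal A\text{ and }\mathcal H\text{ hold}\}\le Cn^4\sqrt\theta\,\sup_{\tau,\rho}\int\mathbf 1_{\mathcal A}\,e^{-n(\sqrt\kappa-\sqrt{\hat\kappa})^2}\,d\mathbb M_{\tau,\rho},$$

*where the supremum is over $\sigma\le\tau\le2C_1$ and $1/n\le\rho\le C_1$.*

*Proof.* Fix $s$ and let $k=|S|$. For a deterministic $\beta$ supported on $S$, let $u=y-X\beta$ and $\xi=X^\top u$. Write $p_\beta$ for the density of $(\|u\|/\sqrt n,\xi)$.

*Conditional laws.* Put $\bar a=q/(\sqrt n\hat\tau)$ and $\kappa'=\rho/\hat\tau$. We have $u\sim\mathcal N(0,\hat\tau^2\mathrm{Id})$. Given $u$, the rows of $X$ are independent Gaussians, with means $-u_iq/(n\hat\tau^2)$ and covariance $(\mathrm{Id}-\bar a\bar a^\top)/n$. Decompose $X$ along $u$ and its orthogonal complement. This shows that

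$$\xi\mid u\ \sim\ \mathcal N\big(-\kappa'^2q,\ \rho^2(\mathrm{Id}-\bar a\bar a^\top)\big),$$

and that $H$ has law $Q$ given $(u,\xi)$.

*Change of variables.* The map $\beta_S\mapsto\xi_S$ is affine, with Jacobian $-H$. The candidate is the point where it equals $w_S\odot s_S$. Thus the candidate's $(\beta_S,\xi_{S^c},\rho,H)$ has law

$$\det(H)\,Q(dH)\,p_\beta(\rho,\xi)\,d\beta_S\,d\xi_{S^c}\,d\rho,\qquad\xi_S=w_S\odot s_S.\tag{18}$$

This is the Kac–Rice formula. Here the affine change of variables and Fubini's theorem prove it for almost every level $\xi_S$. Against continuous test functions with compact support in $\{\rho>0\}$, both sides are continuous in the level. The formula therefore holds at every level.

*The density.* By Stirling's formula, the density of $\|u\|/\sqrt n$ is at most $\sqrt n\,\rho^{-1}\kappa'^ne^{n(1-\kappa'^2)/2}$.

Let $x=\xi/(\sqrt n\rho)+\kappa'\bar a$. Young's inequality gives

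$$\|x+(1-\kappa')\bar a\|^2\le\|x\|^2+\frac{(\bar a^\top x)^2}{1-\|\bar a\|^2}+(1-\kappa')^2=x^\top(\mathrm{Id}-\bar a\bar a^\top)^{-1}x+(1-\kappa')^2 .$$

Since $\det(\mathrm{Id}-\bar a\bar a^\top)=\sigma^2/\hat\tau^2$, at admissible points we get

$$p_\beta(\rho,\xi)\le\frac{C\sqrt n}\rho\,\kappa'^ne^{n(1-\kappa')}(2\pi\rho^2)^{-p/2}\exp\Big(-\tfrac12\Big\|\frac q{\hat\tau}+\frac\xi\rho\Big\|^2\Big).\tag{19}$$

Replacing $(\hat\tau,\kappa')$ by $(\tau,\kappa)$ changes the right side by a bounded factor. Indeed $\tau/\hat\tau=1+O(1/n)$, while $\kappa'\le C$ and $\|q/\hat\tau\|+\|\xi/\rho\|\le C\sqrt n$. After this replacement, the vector in the exponential is $(z-\beta^*)/\tau$.

*The determinant.* Suppose that $k\ge1$. Conjugate by $\Sigma^{-1/2}$ and rotate $\Sigma^{-1/2}b$ onto the last axis. Bartlett's decomposition (Muirhead, 1982, Section 3.2) shows that, under $Q$,

$$\det H\overset{d}=\det\Sigma\,\Big(\frac{\chi^2_{n-k}}n+b^\top\Sigma^{-1}b\Big)\prod_{i=1}^{k-1}\frac{\chi^2_{n-i}}n,$$

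with independent chi-squared variables and $\chi_0^2=0$. At admissible points, $b^\top\Sigma^{-1}b\le C$. We have $\mathbb E(\chi_d^2)^2=d(d+2)$ and $\prod_{i=1}^{k-1}\frac{n-i+2}{n-i}\le n^2$. Hence

$$\big(\mathbb E_Q\det(H)^2\big)^{1/2}\le Cn\frac{n!}{(n-k)!\,n^k}\le Cn^{3/2}e^{-k}\hat\kappa^{-(n-k)},\tag{20}$$

with $0^0=1$. The bound also holds for $k=0$. By Cauchy–Schwarz, $\mathbb E_Q[\det(H)\mathbf 1_{\mathcal H}]$ is at most $\sqrt\theta$ times (20).

*Summation.* Split the integral of (18) according to the grid value $\tau$. For fixed $(\tau,\rho)$, we have $d\beta_S\,d\xi_{S^c}=\kappa^{p-k}dz$. Multiply this Jacobian by (19) and (20). The result is the $\mathcal N(\beta^*,\tau^2\mathrm{Id})$ density of $z$, times $Cn^2/\rho$, times

$$\exp\big(-n[\kappa-\hat\kappa-\hat\kappa\log(\kappa/\hat\kappa)]\big)\le\exp\big(-n(\sqrt\kappa-\sqrt{\hat\kappa})^2\big).$$

The last inequality uses $\log x\le2(\sqrt x-1)$. Summing over $s$ produces $\mathbb M_{\tau,\rho}$. There are at most $Cn$ grid values, and $\int d\rho/\rho\le C\log n$. ∎

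We now prove the proposition. Let $c_*\in(0,1]$ be the lower bound on $\kappa$ in Proposition 1.

**Step 1: a regular design.** With probability at least $1-e^{-cn}$, we have

$$\|X\|\le C,\qquad c\sqrt n\le\|y\|\le C\sqrt n,\qquad n\|X^{\rm val}\|^2+\|y^{\rm val}\|^2\le C(n+m),$$

and

$$\sigma_{\min}(X_S)\ge c\quad\text{whenever }|S|\le(1-c_*/4)n.\tag{21}$$

The first three bounds are standard. For (21), take a $\theta$-net of each unit sphere of dimension $|S|$. For a fixed unit vector $x$, $\mathbb P(\|Xx\|\le C\theta)\le(C'\theta)^n$. The union bound is $2^p(3/\theta)^{(1-c_*/4)n}(C'\theta)^n$, which is at most $e^{-n}$ for a small constant $\theta$.

On this event, every Lasso solution with $\lambda\in\Lambda$ satisfies $\|y-X\hat\beta\|\le\|y\|$ and $\|\hat\beta\|_1\le Cn$. The entries other than the $\lfloor n/2\rfloor$ largest have Euclidean norm at most $C\sqrt n$. Applying (21) to the largest entries gives $\|\hat\beta\|\le C\sqrt n$. The residual has norm at least $e^{-\ell}/\|X\|$ if $\hat\beta\ne0$, and it equals $y$ otherwise.

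We can therefore choose $C_1\ge\|X\|$, depending only on $(B,\sigma,\ell)$, so that all valid patterns are admissible, with $\hat\tau\le C_1/2$ and $2/n\le\rho\le C_1/2$.

**Step 2: all admissible patterns on a net are typical.** Let $\varepsilon=M\sqrt{r\log n/n}$, where $M$ is a large constant. Once $M$ is fixed, the hypothesis $\delta\le c$ makes $\varepsilon$ as small as needed. Define

$$\hat A=\frac{\|q_S\|^2}{n\tau^2},\qquad\hat J_v=\sum_{j\in S}\frac{v_jq_j\xi_j}{n\tau\rho},\qquad\hat V_v=\sum_{j\in S}\frac{v_j\xi_j^2}{n\rho^2}.$$

Evaluate all brackets at the empirical $(\tau,\rho)$. Call an admissible pattern *typical* if it has the three properties below.

- **(T1)** $|\kappa-\hat\kappa|\le\varepsilon$ and $\big||S|/n-\langle t\rangle\big|\le\varepsilon$.
- **(T2)** For all $\|v\|_\pi\le1$, the quantities $\|q\|^2/(n\tau^2),\hat A,\hat J_v,\hat V_v$ are within $\varepsilon$ of $\langle f\rangle,A,J_v,V_v$, respectively.
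- **(T3)** The matrix $W=H-bb^\top$ is invertible, and $|x^\top(W^{-1}-(\hat\kappa\Sigma)^{-1})x'|\le\varepsilon$ for all unit vectors $x,x'$ in the span of $a$ and $\{v_S\odot b:v\in\mathbb R^r\}$.

We bound the expected number of failures by Lemma A.2, after normalizing $\mathbb M_{\tau,\rho}$.

For (T1), the first condition is handled by the exponential factor in the lemma, and the second by Hoeffding's inequality. Since $\langle t\rangle\le C\kappa^2$, (T1) forces $\kappa,\hat\kappa\ge c$. The thresholds $\alpha_j$ are then bounded.

For (T2), we may thus assume $\kappa\ge c$. Under the product measure, the summands are independent, and their means are within $C/n$ of the scalar ones. The variables $q_j^2$ are uniformly sub-exponential. The variables $q_j\xi_j\mathbf 1_{j\in S}$ and $\xi_j^2\mathbf 1_{j\in S}$ are uniformly sub-Gaussian, and $\sum_jv_j^2\le n$. Bernstein's and Hoeffding's inequalities, with a $1/2$-net for $v$, bound the failure probability by $C^re^{-cn\varepsilon^2}$.

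For (T3), use the following Wishart identity (Muirhead, 1982, Theorem 3.2.12): under $Q$, for fixed $x$, the variable $x^\top W^{-1}x$ has the law of $n\,x^\top\Sigma^{-1}x/\chi^2_{n-|S|}$. On (T1) we have $n-|S|\ge cn$, and $\|\Sigma^{-1}\|\le C$ by admissibility. The span has dimension at most $r+1$. A $1/4$-net gives failure probability at most $C^re^{-cn\varepsilon^2}$.

The expected number of admissible, atypical patterns is therefore at most $n^4C^re^{-cM^2r\log n}$. Take an $n^{-4}$-net of $\Lambda$ for the sup norm, with at most $(Cn^4)^r$ points. For large $M$, with probability at least $1-n^{-11}$, all admissible patterns at all net points are typical.

**Step 3: hypergradients of typical patterns.** By (T1) and (T2), the empirical $(\tau,\rho)$ satisfies (2) up to $C\varepsilon$. By Proposition 1, it is within $C\varepsilon$ of the solution. In particular,

$$|\hat\tau^2-\bar R|\le C\varepsilon,\qquad|S|\le(1-c_*/2)n.\tag{22}$$

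Formula (1) gives

$$(\nabla^sR,v)_\pi=-2\hat\tau\rho\,(v_S\odot b)^\top(W+bb^\top)^{-1}a,\qquad\|v_S\odot b\|\le C\|v\|_\pi.$$

By the Sherman–Morrison formula, (T1) and (T3), replacing $W$ by $\kappa\Sigma$ costs at most $C\varepsilon\|v\|_\pi$. Direct multiplication shows that

$$(\kappa\Sigma+bb^\top)^{-1}a=\frac{a-\hat\nu b}{\kappa(1-\|a\|^2+\hat\nu\,a^\top b)},\qquad\hat\nu=\frac{a^\top b}{\kappa+\|b\|^2}.$$

Both denominators are bounded below. Substituting (T2) and $\tau/\hat\tau=1+O(1/n)$ gives expression (3), up to $C\varepsilon\|v\|_\pi$. Thus $\|\nabla^sR-\nabla\bar R\|_\pi\le C\varepsilon$.

Now condition on the training data. By (21) and (22), $\|\mathcal Jv\|\le C\sqrt n\|v\|_\pi$. Let $x_i,\zeta_i$ be the validation rows and noises. Then

$$(\nabla^s\mathcal L,v)_\pi=\frac2m\sum_{i=1}^m(x_i^\top q-\zeta_i)\,x_i^\top\mathcal Jv.$$

For $\|v\|_\pi\le1$, this is an average of independent, uniformly sub-exponential variables with mean $(\nabla^sR,v)_\pi$. Hence $\|\nabla^s\mathcal L-\nabla^sR\|_\pi\le M\delta$, except with conditional probability $C^re^{-cM^2r\log n}$.

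By Lemma A.2, the expected number of admissible pairs of a net point and a pattern is at most $(Cn^4)^{r+1}$. For large $M$, the last bound therefore holds for all of them, outside a further event of probability $n^{-11}$.

**Step 4: from the net to the box.** Let $s$ be valid at some $\lambda\in\Lambda$, with $|S|\le(1-c_*/4)n$. Move $\lambda$ to the nearest net point. By (21), $\beta^s$ and $\xi^s$ change by at most $Cn^{-7/2}$. Also $\nabla^sR$ and $\nabla^s\mathcal L$ change by at most $Cn^{-3}$. The pattern is thus admissible at the net point, and hence typical. All the claimed estimates follow for $s$ at $\lambda$, together with the improved bound $|S|\le(1-c_*/2)n$.

It remains to exclude larger supports. We use a general position fact: almost surely, for all $s$ and $\lambda$, at most $r$ indices $j\notin S$ satisfy $|\xi_j^s|=w_j$.

To see this, fix $(X_S,y)$ and $r+1$ indices outside $S$. The residual is a smooth function of $\lambda$. For given $\lambda$ and signs, each equality places the corresponding column in an affine hyperplane. As $\lambda$ varies, these columns range over smooth images of manifolds of dimension $r+(r+1)(n-1)<(r+1)n$. This is a null set, and $(X,y)$ has a density.

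Let $\Lambda'$ be the set of points of $\Lambda$ having a valid pattern with $|S|\le(1-c_*/2)n$. It is closed, and it contains the net by Step 1 and (22). At $\lambda\in\Lambda'$, the equicorrelation set $\{j:|\xi_j|=w_j\}$ has size at most

$$(1-c_*/2)n+r\le(1-c_*/4)n.$$

By (21), the solution at $\lambda$ is unique. The Lasso residual is unique and continuous in $\lambda$, so every valid pattern at or near $\lambda$ is supported in this set. The first paragraph of this step then shows that $\Lambda'$ is open in $\Lambda$. By connectedness, $\Lambda'=\Lambda$, and all valid patterns are covered. ∎

### A.4 Proof of Theorem 1

Work on the event of Proposition 3, and put $\Delta(\lambda)=\bar R(\lambda)-\bar R(\lambda^*)$. We use the classical error-bound argument of Luo and Tseng (1993).

Let $L$ be a Lipschitz constant of $\nabla\bar R$, and let $\eta\le1/(2L)$. Suppose that $\|\gamma-\nabla\bar R(\lambda)\|_\pi\le\varepsilon$. Set $\lambda^+=\Pi_\Lambda(\lambda-\eta\gamma)$ and $d=\lambda^+-\lambda$. The descent lemma and the optimality condition for the projection give

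$$\Delta(\lambda^+)\le\Delta(\lambda)-\frac{\|d\|_\pi^2}{2\eta}+\eta\varepsilon^2,\qquad\operatorname{crit}\big(\lambda^+,\nabla\bar R(\lambda^+)\big)\le\frac{2\|d\|_\pi}\eta+\varepsilon.\tag{23}$$

Combining these inequalities with Proposition 2 yields

$$(1+c\eta)\Delta(\lambda^+)\le\Delta(\lambda)+C\eta\varepsilon^2.$$

By Proposition 3, we can take $\varepsilon=C\delta$ along (4). This proves (b) for $\bar R$. Since $\operatorname{crit}$ is $1$-Lipschitz in its second argument, Propositions 2 and 3 also prove (a) for $\bar R$.

Next apply (23) with $\varepsilon=0$ and $\eta=1/(2L)$. It gives $\|d\|_\pi\le C\sqrt{\Delta(\lambda)}$. Proposition 2 then gives $\|\lambda^+-\lambda^*\|_\pi\le C\|d\|_\pi$. Hence

$$\|\lambda-\lambda^*\|_\pi^2\le C\Delta(\lambda)\qquad\text{for all }\lambda\in\Lambda.\tag{24}$$

Let $F$ be $R$ or $\mathcal L$. It is a continuous selection of finitely many smooth functions. Integrating Proposition 3 along segments shows that $F-\bar R$ is $C\delta$-Lipschitz. For any $\lambda,\lambda'\in\Lambda$, (24) now gives

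$$F(\lambda)-F(\lambda')\le\Delta(\lambda)-\Delta(\lambda')+C\delta\big(\sqrt{\Delta(\lambda)}+\sqrt{\Delta(\lambda')}\big)\le2\Delta(\lambda)+C\delta^2 .$$

Both claims follow for $F$. ∎

### A.5 Proof of Theorem 2

By the Varshamov–Gilbert bound (Tsybakov, 2009, Lemma 2.9), there are at least $2^{r/8}$ words in $\{0,1\}^r$ with pairwise Hamming distances at least $r/8$. Keep a subset $\Omega$ of at least $2^{r/8}/(r+1)$ words that have the same number of ones. For $\omega\in\Omega$, define

$$\beta^\omega_j=\frac B2+\omega_gd\quad(j\in\mathcal G_g),\qquad d^2=c_1\frac{rn}{p(n+m)}.$$

Here $c_1=c_1(B,\sigma)$ is small, so that $d\le B/2$. The Kullback–Leibler divergence between two of the data distributions is

$$\frac{n+m}{2n\sigma^2}\|\beta^\omega-\beta^{\omega'}\|^2\le\frac{c_1r}{2\sigma^2}.$$

For small $c_1$ and large $r$, Fano's inequality shows that every estimator of a uniformly chosen $\omega$ errs with probability at least $1/2$.

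We now separate the minimizers $\lambda^*(\omega)$. By uniqueness and symmetry, they are permutations of one another and share the same $(\tau,\rho)$. Step 1 of Appendix A.2, with $\varepsilon=0$, gives $\tau\le C_0$ and $\nu\ge0$. Hence $\mu_j\ge c_0$ and $K(\alpha,\mu_j)\ge c_0$.

Since $U(\alpha)\le\alpha^{-2}$, a group at the upper bound would have $G_g>0$, provided $\ell_0$ is large enough. This contradicts minimality. Therefore $G=0$, and $\nu=0$ by (12). By (6) and (11), each threshold solves

$$K(\alpha_g,\mu_g)=U(\alpha_g).$$

On the relevant compact ranges, $\partial_\mu K\ge c$ and $|\partial_\alpha(K-U)|\le C$. The two possible values of $\lambda_g^*$ thus differ by at least $cd$. For $\omega\ne\omega'$,

$$\|\lambda^*(\omega)-\lambda^*(\omega')\|_\pi^2\ge c\,d^2\,\frac pn\ge\frac{c\,r}{n+m}.$$

Estimate $\omega$ by the minimizer nearest to $\hat\lambda$. Whenever this estimate is wrong, $\|\hat\lambda-\lambda^*(\omega)\|_\pi^2\ge cr/(n+m)$. The deterministic inequality (24) completes the proof. ∎
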